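# A Short Proof of the Generic Turnpike Theorem for Convex Discrete-Time Control Systems

Claude

*Autonomous unpublished manuscript*

Zaslavski proved that the turnpike property is generic among bounded, uniformly continuous convex costs $v:K\times K\to\mathbb R$, where $K$ is a closed bounded convex set in a Banach space. We give a short self-contained proof of this result, including its stability under perturbations of the cost. The generic set is defined by the positivity of an explicit midpoint modulus, and the turnpike property follows from one counting inequality applied twice. The proof also shows that the exceptional costs form a $\sigma$-porous set.

*Keywords:* Turnpike property, generic function, midpoint convexity, Banach space, porous set

*Mathematics Subject Classification:* 49J99, 54E52

## 1. Introduction

Let $K$ be a nonempty closed bounded convex subset of a Banach space $(X,\|\cdot\|)$. The bounded, uniformly continuous convex functions $u:K\times K\to\mathbb R$ form a complete metric space $\mathfrak A$ under the distance

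$$\rho(u,v)=\sup_{K\times K}|u-v|.$$

A cost $u\in\mathfrak A$, a horizon $n\ge1$ and endpoints $y,z\in K$ determine the problem

$$\sum_{i=0}^{n-1}u(x_i,x_{i+1})\to\min,\qquad \{x_i\}_{i=0}^n\subset K,\quad x_0=y,\quad x_n=z. \tag{P}$$

The turnpike property says that approximate solutions of (P) stay near one point, determined by the cost, except during an initial and a final period whose lengths are bounded independently of $n$.

The subject comes from the theory of economic growth (see Radner [9], McKenzie [7, 8] and the monograph [11]), where one usually assumes compactness and some form of strict convexity. Zaslavski [10] showed that neither assumption is needed for a generic element of $\mathfrak A$.

His argument is the only proof of this result known to us. It first constructs a residual set of costs that attain their minimum on the diagonal. These costs are perturbed again, the perturbations are studied in four lemmas, and a second residual set is assembled from their neighborhoods. Since a small change in the cost accumulates along a long trajectory, the argument must also be localized to time intervals of bounded length.

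The proof below uses one perturbation and one residual set, and it needs no localization. We measure the gain obtained by moving a step of a trajectory halfway towards an almost optimal stationary point. This gain is nonnegative for *every* convex cost. A change in the cost therefore matters only at the steps far from that point, and it does not accumulate over the other steps.

Several ingredients are borrowed. The averaging in Proposition 2.1, the penalty centered at an almost minimizing point, and the comparison with a trajectory resting at the turnpike are adapted from [10]. Such penalties are standard in variational principles (see [3]). Counting the steps at which a fixed loss occurs is the value loss method [9, 7], now often expressed through strict dissipativity (see Grüne [5]). Taking the midpoint of two paths is a familiar device for uniformly concave utilities (see the survey [8]). Generic strict convexity and related properties are studied in [1, 2]. Our contribution is the modulus (2.3), which is generically positive without any assumption on the norm and which yields both theorems directly.

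Write $\sigma(u,0,n,y,z)$ for the infimum in (P), and let

$$\mu(u)=\inf\Big\{\liminf_{n\to\infty}\frac1n\sum_{i=0}^{n-1}u(x_i,x_{i+1}):\ \{x_i\}_{i=0}^\infty\subset K\Big\}.$$

**Definition 1.1.** A sequence $\{x_i\}_{i=0}^n\subset K$ is *$(u,\delta)$-optimal* if

$$\sum_{i=0}^{n-1}u(x_i,x_{i+1})\le\sigma(u,0,n,x_0,x_n)+\delta .$$

In Section 2 we define a set $\mathfrak F\subset\mathfrak A$ and show that it is a countable intersection of open dense sets. In Section 3 we prove the following statements for it. They are the two theorems of [10], with the same numbering.

**Theorem 1.2.** *For every $v\in\mathfrak F$, exactly one point $y_v\in K$ satisfies $v(y_v,y_v)=\mu(v)$. Given $\epsilon>0$, one can find $\delta>0$ and a neighborhood $\mathfrak U$ of $v$ in $\mathfrak A$ such that $\|y-y_v\|\le\epsilon$ whenever $u\in\mathfrak U$, $y\in K$ and $u(y,y)\le\mu(u)+\delta$.*

**Theorem 1.3.** *Given $w\in\mathfrak F$ and $\epsilon>0$, one can find $\delta\in(0,\epsilon)$, an integer $N\ge1$ and a neighborhood $\mathfrak U$ of $w$ in $\mathfrak A$ with the following property. If $u\in\mathfrak U$, $n\ge2N$ and $\{x_i\}_{i=0}^n\subset K$ is $(u,\delta)$-optimal, then*

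$$\|x_t-y_w\|\le\epsilon\qquad(\tau_1\le t\le\tau_2)$$

*for some integers $\tau_1\in[0,N]$ and $\tau_2\in[n-N,n]$. Here $\tau_1=0$ if $\|x_0-y_w\|\le\delta$, and $\tau_2=n$ if $\|x_n-y_w\|\le\delta$.*

## 2. Preliminary results

For $u\in\mathfrak A$ put $\bar u=u-\mu(u)$.

**Proposition 2.1.** *Let $u\in\mathfrak A$. Then $\mu(u)=\inf_{z\in K}u(z,z)$, and*

$$\sum_{i=0}^{k-1}\bar u(x_i,x_{i+1})\ge0\quad\text{whenever } k\ge1,\ \{x_i\}_{i=0}^k\subset K,\ x_k=x_0. \tag{2.1}$$

**Proof.** Let $m=\inf_{z\in K}u(z,z)$. If $x_k=x_0$, the mean of the $k$ pairs $(x_i,x_{i+1})$ lies on the diagonal of $K\times K$, so convexity gives $\sum_{i=0}^{k-1}u(x_i,x_{i+1})\ge km$. It remains to see that $m=\mu(u)$.

Given any infinite sequence in $K$, apply this inequality to $x_0,\dots,x_n,x_0$. We obtain

$$\sum_{i=0}^{n-1}u(x_i,x_{i+1})\ge(n+1)m-\sup u,$$

whence $\mu(u)\ge m$. Constant sequences show that $\mu(u)\le m$. □

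In particular, $\inf_{z\in K}\bar u(z,z)=0$, $|\mu(u)-\mu(v)|\le\rho(u,v)$ and $|\bar u-\bar v|\le2\rho(u,v)$.

For $x,y,z\in K$ define

$$\begin{aligned}D_u(x,y,z)&=\bar u(x,y)+2\bar u(z,z)-2\bar u\Big(\frac{x+z}2,\frac{y+z}2\Big)\\ &=u(x,y)+2u(z,z)-2u\Big(\frac{x+z}2,\frac{y+z}2\Big)-\mu(u).\end{aligned} \tag{2.2}$$

By convexity, $D_u(x,y,z)\ge\bar u(z,z)\ge0$. For $\epsilon>0$ let

$$\kappa(u,\epsilon)=\inf\{D_u(x,y,z):\ x,y,z\in K,\ \|x-z\|\ge\epsilon\}, \tag{2.3}$$

with $\inf\emptyset=+\infty$. This quantity is nondecreasing in $\epsilon$, and the second line of (2.2) gives

$$\kappa(u,\epsilon)\ge\kappa(v,\epsilon)-6\rho(u,v),\qquad u,v\in\mathfrak A. \tag{2.4}$$

Set

$$\mathfrak G_\epsilon=\{u\in\mathfrak A:\kappa(u,\epsilon)>0\},\qquad \mathfrak F=\bigcap_{\epsilon>0}\mathfrak G_\epsilon=\bigcap_{q=1}^\infty\mathfrak G_{1/q}.$$

**Proposition 2.2.** *For every $\epsilon>0$ the set $\mathfrak G_\epsilon$ is open and dense in $\mathfrak A$.*

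**Proof.** Openness follows from (2.4). Given $v\in\mathfrak A$ and $\gamma>0$, choose $a\in K$ with $\bar v(a,a)\le\gamma\epsilon^2/12$ and put

$$u(x,y)=v(x,y)+\gamma\|x-a\|^2.$$

The added term is convex, bounded and Lipschitz on $K$. Thus $u\in\mathfrak A$, and

$$\rho(u,v)\le\gamma(\operatorname{diam}K)^2,\qquad \mu(u)\le u(a,a)\le\mu(v)+\gamma\epsilon^2/12.$$

Let $x,y,z\in K$ with $\|x-z\|\ge\epsilon$, and write $r=\|x-a\|$, $s=\|z-a\|$. Then $r+s\ge\epsilon$ and $\|\frac{x+z}2-a\|\le\frac{r+s}2$. Hence, by (2.2),

$$D_u(x,y,z)\ge D_v(x,y,z)+\gamma\Big[r^2+2s^2-\frac{(r+s)^2}2\Big]-\frac{\gamma\epsilon^2}{12}.$$

The bracket equals $(r+s)^2/6+(r-2s)^2/3$, so it is at least $\epsilon^2/6$. Since $D_v\ge0$, we get

$$\kappa(u,\epsilon)\ge\gamma\epsilon^2/12. \tag{2.5}$$

Thus $u\in\mathfrak G_\epsilon$, and $\rho(u,v)\to0$ as $\gamma\to0$. □

## 3. Proof of Theorems 1.2 and 1.3

**Proof of Theorem 1.2.** Since $\bar v\ge0$ on the diagonal, $D_v(y,y,z)\le\bar v(y,y)+2\bar v(z,z)$. So for all $y,z\in K$ and $\epsilon>0$,

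$$\bar v(y,y)+2\bar v(z,z)<\kappa(v,\epsilon)\quad\Longrightarrow\quad\|y-z\|<\epsilon. \tag{3.1}$$

Take $z_j\in K$ with $\bar v(z_j,z_j)\to0$. As $v\in\mathfrak F$, (3.1) shows that $\{z_j\}$ is a Cauchy sequence. Its limit $y_v\in K$ satisfies $\bar v(y_v,y_v)=0$ by continuity, and by (3.1) no other point does.

Given $\epsilon>0$, choose $\delta>0$ with $3\delta<\kappa(v,\epsilon)$. If $\rho(u,v)<\delta$ and $\bar u(y,y)\le\delta$, then $\bar v(y,y)\le3\delta$. Now (3.1) with $z=y_v$ gives $\|y-y_v\|<\epsilon$. □

**Lemma 3.1.** *Let $u\in\mathfrak A$, $\epsilon,\delta>0$ and $0<c<\kappa(u,\epsilon)$. Suppose that $n\ge2$, that $\{x_i\}_{i=0}^n\subset K$ is $(u,\delta)$-optimal, and that $z\in K$ satisfies $3n\,\bar u(z,z)\le\delta$. Then the number $M$ of indices $i\in\{0,\dots,n\}$ with $\|x_i-z\|\ge\epsilon$ satisfies*

$$cM\le2\delta+\bar u(x_0,z)+\bar u(z,x_n)+\bar u(x_n,x_0).$$

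**Proof.** Put $x_{n+1}=x_0$. We have

$$cM\le\sum_{i=0}^{n}D_u(x_i,x_{i+1},z)\le\sum_{i=0}^{n-1}\bar u(x_i,x_{i+1})+\bar u(x_n,x_0)+2(n+1)\bar u(z,z).$$

The first inequality follows from (2.3) and $D_u\ge0$. The second is (2.1) applied to the midpoints $(x_i+z)/2$, $i=0,\dots,n+1$. Comparison with the sequence $x_0,z,\dots,z,x_n$ gives

$$\sum_{i=0}^{n-1}\bar u(x_i,x_{i+1})\le\delta+\bar u(x_0,z)+(n-2)\bar u(z,z)+\bar u(z,x_n).$$

Combine the two displays and use $3n\,\bar u(z,z)\le\delta$. □

**Proof of Theorem 1.3.** Fix $c$ with $0<c<\kappa(w,\epsilon/2)$. The function $\bar w$ is continuous and vanishes at $(y_w,y_w)$. We can therefore choose $\delta\in(0,\epsilon)$ so small that, with $B=\{x\in K:\|x-y_w\|\le\delta\}$, the inequalities

$$c<\kappa(u,\epsilon/2),\qquad 2\delta+3\sup_{B\times B}\bar u<c \tag{3.2}$$

hold for $u=w$. Next choose $b>0$, and then an integer $N\ge1$, such that

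$$b<\kappa(u,\delta/2),\qquad 2\delta+3\sup_{K\times K}\bar u<bN \tag{3.3}$$

hold for $u=w$. By (2.4) and the bound $|\bar u-\bar w|\le2\rho(u,w)$, these four strict inequalities hold for all $u$ in a neighborhood $\mathfrak U$ of $w$. We take $\mathfrak U$ inside the neighborhood given by Theorem 1.2 for $w$, with $\delta/2$ in place of $\epsilon$.

Let $u\in\mathfrak U$ and $n\ge2N$, and let $\{x_i\}_{i=0}^n$ be $(u,\delta)$-optimal. By Proposition 2.1 and Theorem 1.2, we can choose $z\in K$ with $\bar u(z,z)$ so small that

$$3n\,\bar u(z,z)\le\delta\qquad\text{and}\qquad\|z-y_w\|\le\delta/2.$$

If $x_i\notin B$, then $\|x_i-z\|\ge\delta/2$. By Lemma 3.1 and (3.3), this happens for fewer than $N$ indices. Hence there are a first index $\tau_1$ and a last index $\tau_2$ with $x_i\in B$, and

$$\tau_1\le N-1,\qquad\tau_2\ge n-N+1.$$

By their definition, $\tau_1=0$ if $x_0\in B$, and $\tau_2=n$ if $x_n\in B$.

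The block $x_{\tau_1},\dots,x_{\tau_2}$ is itself $(u,\delta)$-optimal, since an improvement of it with fixed endpoints improves the whole sequence by the same amount. Also $2\le\tau_2-\tau_1\le n$, and $x_{\tau_1},x_{\tau_2},z\in B$. By (3.2) and Lemma 3.1 applied to this block, the number of its terms with $\|x_t-z\|\ge\epsilon/2$ is less than $1$. Therefore

$$\|x_t-y_w\|<\epsilon/2+\delta/2<\epsilon,\qquad t=\tau_1,\dots,\tau_2.\qquad\square$$

**Remark 3.2.** The set $\mathfrak A\setminus\mathfrak F$ is $\sigma$-porous, that is, a countable union of porous sets. Here a set $E$ is called porous if, for some $\alpha>0$, every open ball of radius $R>0$ contains an open ball of radius $\alpha R$ that misses $E$.

Indeed, given $v\in\mathfrak A$ and $R,\epsilon>0$, construct $u$ as in Proposition 2.2 with $\gamma=R/((\operatorname{diam}K)^2+\epsilon^2)$. The open ball of radius $\gamma\epsilon^2/72$ about $u$ lies in the open ball of radius $R$ about $v$. By (2.4) and (2.5), it also lies in $\mathfrak G_\epsilon$. So each $\mathfrak A\setminus\mathfrak G_\epsilon$ is porous. For static minimization problems, results of this kind were obtained by Deville and Revalski [4] and by Ioffe, Lucchetti and Revalski [6].

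**Remark 3.3.** The proofs use continuity of the costs but never uniform continuity. Both theorems and Remark 3.2 therefore hold, with the same proofs, in the complete space of all bounded continuous convex functions on $K\times K$.
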